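# SVM+ and Weighted SVM: A Short Proof of the Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privileged features and instance weights are two ways to tell a support vector machine more about its training sample. Lapin, Hein and Schiele determined when the first can imitate the second: a weighted SVM solution is an SVM+ solution exactly when some equivalent weights make its weighted average loss at least its plain average loss. We give a short proof of this theorem, including its explicit choice of features and hyper-parameters. Eliminating one scalar variable turns the SVM+ objective into a maximum over weights. One direction then follows by completing a square, and the other from one separating hyperplane. The proof uses no dual problems, no KKT systems and no case distinction. We also correct the formula originally given for the set of equivalent weights.

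## 1 Introduction: privileged features and instance weights

The SVM+ algorithm of Vapnik and Vashist (2009) models the slack variables of a support vector machine as a function of *privileged* features, which the learner sees only during training. The weighted SVM (WSVM) leaves the slacks free and charges each one at its own rate.

Lapin et al. (2014) showed that every SVM+ classifier is also a WSVM classifier. Their main theorem says which WSVM classifiers arise in this way, and they prove it by passing between the Karush-Kuhn-Tucker (KKT) systems of the two problems.

The weights can, however, be seen directly in the SVM+ primal. The best offset of the correcting function is the largest of $n$ residuals, and the largest of $n$ numbers is also their largest weighted average. Our proof rests on this observation.

### 1.1 Our contributions

- We derive both directions of the equivalence theorem from one identity for the SVM+ objective. The only external result used is the separating hyperplane theorem in $\mathbb R^n$.
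- The same argument shows that SVM+ solutions are WSVM solutions, so this no longer has to be proved beforehand.
- The theorem concerns the set of *all* weights that yield a given solution. We show that the formula printed for this set in the original paper needs a correction, and we supply it. Our proof does not use a formula for the set.

### 1.2 Related work

The theorem, including the choice of correcting features, is due to Lapin et al. (2014, Section 4.3). All section numbers for that paper refer to its arXiv version. We know of no proof other than theirs. Vacek (2016) and Sharoni and Sabato (2023) quote the relation between the two algorithms. Li et al. (2016) and Xu et al. (2016) obtain simpler duals by modifying the SVM+ problem itself.

The original proof of necessity transfers a primal-dual optimal point from SVM+ to WSVM (their Appendix B.4) and then extracts an inequality from the KKT conditions (B.5). The proof of sufficiency solves the KKT system when that inequality is strict (B.7). The case of equality is handled separately, through a reduction to the standard SVM (B.6). Our argument replaces all of these steps.

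Two ingredients of our argument have clear precedents. Lemma 1 is a primal counterpart of the observation of Lapin et al. that the SVM+ dual becomes a WSVM dual once part of its variables is fixed. The separation step is the classical argument for the theorem of the alternative of Fan, Glicksberg and Hoffman (1957), and we write it out in full.

### 1.3 Organization

Section 2 defines the two problems and Section 3 defines equivalent weights. Section 4 states the identity and the theorem. Appendix A recalls the separation theorem and Appendix B contains the complete proof. Appendix C discusses the printed formula and is not needed for the proof.

## 2 Preliminaries

### 2.1 The setting and notation

Fix a training sample with labels $y_i\in\{-1,1\}$ and feature vectors $z_i$ in a real inner product space, $i=1,\dots,n$. The privileged, or correcting, features $\tilde x_i$ are mapped to vectors $\tilde z_i$ in a second such space. Either space may be infinite dimensional, so arbitrary kernels are covered.

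A classifier is a pair $f=(w,b)$. Its hinge losses
$$h_i(f)=[\,1-y_i(\langle w,z_i\rangle+b)\,]_+$$
are convex functions of $f$. We write $\mathbf 1$ for the all-ones vector and $\bar c=\frac1n\sum_i c_i$ for the mean of $c\in\mathbb R^n$.

### 2.2 The SVM+ optimization problem

For $C>0$ and $\gamma\ge0$, the SVM+ problem is
$$
\begin{aligned}
\min_{w,b,\tilde w,\tilde b}\quad&\tfrac12\|w\|^2+\tfrac\gamma2\|\tilde w\|^2+C\sum_{i=1}^n\big(\langle\tilde w,\tilde z_i\rangle+\tilde b\big)\\
\text{s.t.}\quad&\langle\tilde w,\tilde z_i\rangle+\tilde b\ \ge\ h_i(f),\qquad i=1,\dots,n.
\end{aligned}\tag{2.1}
$$
Each constraint combines the usual two: the slack $\langle\tilde w,\tilde z_i\rangle+\tilde b$ is non-negative, and it is at least $1-y_i(\langle w,z_i\rangle+b)$. We call $f$ an *SVM+ solution* if it is part of a minimizer of (2.1).

### 2.3 The WSVM optimization problem

For weights $c\in\mathbb R_+^n$, the WSVM minimizes $\frac12\|w\|^2+\sum_i c_i\xi_i$ subject to $\xi_i\ge h_i(f)$. Optimality forces $\xi_i=h_i(f)$ when $c_i>0$. Like Lapin et al. (2014, Appendix B.7), we take the same value when $c_i=0$. The problem is then to minimize
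$$
J_c(f)=\tfrac12\|w\|^2+\sum_{i=1}^n c_i\,h_i(f).\tag{2.2}
$$

## 3 Equivalent weights

One classifier can solve the WSVM problem for many weight vectors, and the theorem takes all of them into account.

**Definition 1.** The *equivalent weights* of a classifier $f^\star$ form the set
$$\mathcal W=\{\,c\in\mathbb R^n_+\setminus\{0\}\ :\ f^\star\text{ minimizes }J_c\,\}.$$

Lapin et al. (2014, Section 3.2) introduce $\mathcal W$ by a formula and then state that it consists of exactly the weights for which the solution is optimal. Their proof of the theorem uses $\mathcal W$ only through that property, so we take the property as the definition. This choice matters: the printed formula can describe a different set, for which both directions of the theorem fail (Appendix C).

Excluding $c=0$ corresponds to requiring $C>0$, and loses nothing. The classifier $f^\star$ minimizes $J_0$ iff $w^\star=0$, which holds iff it solves (2.1) with $C=0$.

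## 4 Relation between SVM+ and WSVM

We first rewrite SVM+ in terms of weights, then state the theorem, and finally revisit the known counterexample to unconditional equivalence.

### 4.1 SVM+ as a maximum over weights

Given $C$, $\gamma$ and the correcting features, put
$$
\Delta=\{c\in\mathbb R_+^n:\bar c=C\},\qquad
Q_c(\tilde w)=\tfrac\gamma2\|\tilde w\|^2-\sum_{i=1}^n(c_i-C)\langle\tilde w,\tilde z_i\rangle .
$$

**Lemma 1.** *Fix $(f,\tilde w)$ and define the residuals $r_i=h_i(f)-\langle\tilde w,\tilde z_i\rangle$. The best feasible offset in (2.1) is $\tilde b=\max_i r_i$, and it gives the objective value*
$$
M(f,\tilde w)=\max_{c\in\Delta}\ \big[J_c(f)+Q_c(\tilde w)\big].\tag{4.1}
$$
*If all residuals are equal, then every $c\in\Delta$ attains the maximum.*

Solving SVM+ therefore means minimizing $M$. For each fixed $c$, the bracket in (4.1) is a WSVM objective plus a term that does not involve the classifier.

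### 4.2 SVM+ and WSVM equivalence

**Theorem 1** (Lapin et al., 2014). *Let $f^\star=(w^\star,b^\star)$ be a classifier, for instance a WSVM solution, with losses $\xi_i^\star=h_i(f^\star)$. Then $f^\star$ is an SVM+ solution for some $C>0$, $\gamma\ge0$ and correcting features if and only if*
$$
\rho(c,\xi^\star):=\langle c-\bar c\,\mathbf 1,\ \xi^\star\rangle\ \ge\ 0\quad\text{for some }c\in\mathcal W.\tag{4.2}
$$
*For any such $c$, set $\tilde b^\star=\langle c,\xi^\star\rangle/\langle c,\mathbf 1\rangle$ and*
$$
C=\bar c,\qquad\gamma=\rho(c,\xi^\star),\qquad\tilde z_i=\tilde x_i=\xi_i^\star-\tilde b^\star\in\mathbb R.\tag{4.3}
$$
*Then $f^\star$, $\tilde w^\star=1$ and $\tilde b^\star$ solve (2.1). If $\rho(c,\xi^\star)>0$, these are the only optimal values of $\tilde w$ and $\tilde b$.*

The quantity $\rho$ enters the proof in two ways. For necessity, it compares the weighted objective with the uniformly weighted one:
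$$
\rho(c,\xi^\star)=J_c(f^\star)-J_{\bar c\mathbf 1}(f^\star).\tag{4.4}
$$
For sufficiency, $-\rho$ is the linear coefficient of the parabola $Q_c$ under (4.3), so the choice $\gamma=\rho$ makes $\tilde w=1$ a minimizer.

We do not assume that $f^\star$ is a WSVM solution. Since (4.2) requires $\mathcal W\neq\emptyset$, the theorem also shows that every SVM+ solution is one.

### 4.3 WSVM solutions not found by SVM+

The point $(w,b,\tilde w,\tilde b)=(0,0,0,1)$ is always feasible in (2.1) and costs $nC$. Any feasible point with classifier $f^\star$ costs at least $\frac12\|w^\star\|^2+C\sum_i\xi_i^\star$. Hence $f^\star$ is never an SVM+ solution when
$$
w^\star\ne0\quad\text{and}\quad\sum_i\xi_i^\star\ge n.\tag{4.5}
$$

This settles the counterexample of Lapin et al. (2014, Section 4.4) without examining $\mathcal W$. Their sample $(1,+1),(2,-1),(3,+1)$ with weights $(4,6,2)$ has the WSVM solution $f^\star=(-2,3)$. Its losses are $(0,0,4)$, so (4.5) holds.

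## 5 Conclusion

Once the offset of the correcting function is eliminated, SVM+ minimizes a maximum over instance weights, and the equivalence theorem follows from that form in a few lines. Apart from the final uniqueness claim, the proof uses only convexity of the losses $h_i$ and of the regularizer of $f$. The criterion (4.2) and the construction (4.3) therefore remain valid when these are replaced in (2.1) and (2.2) by any real-valued convex functions.

## Appendix A. The separating hyperplane theorem

We use the following standard fact (Boyd and Vandenberghe, 2004, Section 2.5.1).

*If $A\subset\mathbb R^n$ is non-empty and convex and $0\notin A$, then there is $p\ne0$ such that $\langle p,u\rangle\ge0$ for all $u\in A$.*

## Appendix B. Technical proofs

### B.1 Proof of Lemma 1

The constraints of (2.1) say that $\tilde b\ge r_i$ for all $i$. The offset enters the objective only through the term $nC\tilde b$, so its best value is $\max_i r_i$. That term then equals
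$$nC\max_i r_i=\max_{c\in\Delta}\sum_i c_i r_i,$$
and every $c\in\Delta$ attains the maximum if the $r_i$ are equal. Adding the remaining terms $\frac12\|w\|^2+\frac\gamma2\|\tilde w\|^2+C\sum_i\langle\tilde w,\tilde z_i\rangle$ gives (4.1). ∎

### B.2 Proof of Theorem 1

**Sufficiency.** Let $c\in\mathcal W$ satisfy $\rho=\rho(c,\xi^\star)\ge0$, and make the choice (4.3). Then $C>0$ and $c\in\Delta$. Since $\sum_i(c_i-C)=0$, we have $\sum_i(c_i-C)\tilde z_i=\rho$. Therefore
$$Q_c(\tilde w)=\tfrac\rho2(\tilde w-1)^2-\tfrac\rho2,$$
which is minimal at $\tilde w=1$. At $(f^\star,1)$ all residuals equal $\tilde b^\star$. By Lemma 1 and $c\in\mathcal W$, every $(f,\tilde w)$ satisfies
$$
M(f,\tilde w)\ \ge\ J_c(f)+Q_c(\tilde w)\ \ge\ J_c(f^\star)+Q_c(1)\ =\ M(f^\star,1).\tag{B.1}
$$
Thus $(f^\star,1,\tilde b^\star)$ solves (2.1).

If $\rho>0$, equality throughout (B.1) forces $\tilde w=1$ and $J_c(f)=J_c(f^\star)$. Then $w=w^\star$, because otherwise the midpoint of $f$ and $f^\star$ would have a smaller $J_c$. With $w$ and $\tilde w$ fixed, the optimal value of (2.1) determines $\tilde b$.

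**Necessity.** Suppose that for some $C$, $\gamma$ and correcting features, $(f^\star,\tilde w^\star)$ minimizes $M$ with value $m$. Let $g_i(f,\tilde w)$ be the bracket in (4.1) at the $i$-th vertex $c=nCe_i$ of $\Delta$. Each $g_i$ is convex. The bracket is affine in $c$, so $M=\max_i g_i$. Hence the non-empty set
$$
A=\{u\in\mathbb R^n:\ \text{there is }(f,\tilde w)\text{ with }u_i>g_i(f,\tilde w)-m\text{ for all }i\}
$$
is convex and does not contain $0$.

Take $p$ as in Appendix A. Increasing a coordinate never leads out of $A$, so $p\ge0$, and we may scale $p$ so that $\sum_i p_i=1$. Put $c=nCp\in\Delta$. Letting each $u_i$ decrease to $g_i(f,\tilde w)-m$ gives
$$
J_c(f)+Q_c(\tilde w)=\sum_i p_i\,g_i(f,\tilde w)\ \ge\ m\qquad\text{for all }(f,\tilde w).\tag{B.2}
$$

We use (B.2) twice, each time bounding $m=M(f^\star,\tilde w^\star)$ from below by (4.1). First, for every $f$,
$$
J_c(f)+Q_c(\tilde w^\star)\ \ge\ m\ \ge\ J_c(f^\star)+Q_c(\tilde w^\star),
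$$
so $c\in\mathcal W$. Second, taking $(f^\star,0)$ in (B.2) and the uniform weights $C\mathbf 1$ in (4.1),
$$
J_c(f^\star)\ \ge\ m\ \ge\ J_{C\mathbf 1}(f^\star)+\tfrac\gamma2\|\tilde w^\star\|^2 .
$$
Since $\bar c=C$ and $\gamma\ge0$, (4.4) gives $\rho(c,\xi^\star)\ge0$. ∎

## Appendix C. The formula for equivalent weights

By the KKT conditions of the WSVM, a non-zero $c$ lies in $\mathcal W$ iff $c=\mu+\nu$ for some $\mu,\nu\in\mathbb R^n_+$ with
$$
\sum_i\mu_iy_iz_i=w^\star,\qquad\sum_i\mu_iy_i=0,\qquad\nu_i\xi_i^\star=0\ \text{ for all }i,\tag{C.1}
$$
$$
\mu_i=0\quad\text{whenever}\quad y_i(\langle w^\star,z_i\rangle+b^\star)>1.\tag{C.2}
$$
In that case $\mu$ is a dual solution for the weights $c$. This is the corrected formula.

The formula in Lapin et al. (2014, Section 3.2) also contains (C.1). In place of (C.2), it requires $\sum_i\mu_i=\sum_i\alpha_i^\star$, where $\alpha^\star$ is a dual solution for the original weights $c_0$. Its remaining condition, $\mu_i(\xi^\star_i-h_i(f^\star))=0$, holds automatically. Call the resulting set $\mathcal W_0$.

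Two examples show that $\mathcal W_0$ cannot replace $\mathcal W$ in (4.2). Both use the linear kernel on $\mathbb R$ and $f^\star=(1,0)$. In both, optimality for $c_0$ follows from (C.1) and (C.2) with $\mu=\alpha^\star$ and $\nu=c_0-\alpha^\star$.

**Necessity fails for $\mathcal W_0$.** Take the sample $(1,+1),(-1,-1),(0,+1)$ with
$$c_0=\alpha^\star=(\tfrac13,\tfrac23,\tfrac13),\qquad\xi^\star=(0,0,1).$$
The equations $\mu_1+\mu_2=1$, $\mu_1-\mu_2+\mu_3=0$ and $\sum_i\mu_i=\frac43$ force $\mu=\alpha^\star$. Every $c\in\mathcal W_0$ therefore has $\rho(c,\xi^\star)=c_3-\bar c\le-\frac19$. However, $\mu=(0,1,1)$ and $\nu=0$ satisfy (C.1) and (C.2), and these weights have $\rho=\frac13$. By Theorem 1, $f^\star$ is an SVM+ solution.

**Sufficiency fails for $\mathcal W_0$.** Take the sample $(1,+1),(-1,-1),(-3,+1),(5,+1)$ with
$$c_0=(1,\tfrac32,\tfrac12,1),\qquad\alpha^\star=(1,\tfrac32,\tfrac12,0),\qquad\xi^\star=(0,0,4,0).$$
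The vector $c=\mu=(0,\frac32,1,\frac12)$ belongs to $\mathcal W_0$ and has $\rho(c,\xi^\star)=1$. However, (4.5) holds, so $f^\star$ is not an SVM+ solution.
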